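# Scores Versus Tests: When Does a Scoring Function Speed Up the Search for a Bayesian Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The large-sample guarantees of Greedy Equivalence Search (GES) and of its selective variant use the scoring function only to decide conditional independence. We ask whether a score can do more, assuming that the generative distribution is perfect with respect to a DAG on $n$ nodes with a known property $\Pi$. We show that it can do exponentially more: for one property, $O(n^2)$ evaluations of any locally consistent score identify the equivalence class, whereas every constraint-based algorithm needs $2^{\Omega(n)}$ independence tests. We then show that for hereditary properties the gain is at most quadratic. If any deterministic algorithm learns a hereditary class with $q$ score evaluations, even from exact entropies, then a selective version of GES learns it with $(q+1)^2n^{O(1)}$ evaluations that serve only as tests. Finally, for every property, selective GES is within a fixed polynomial factor of the best constraint-based algorithm.

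## 1 INTRODUCTION

Chickering and Meek (2015) showed that a score-based algorithm can share the polynomial guarantees of constraint-based ones. Their algorithm, Selective Greedy Equivalence Search (SGES), is given a hereditary property of the generative structure and uses it to discard most of the delete operators of GES. The proof of correctness needs only the sign of each operator's score, and that sign is the answer to an independence test. Two questions remain. Could an algorithm that used the scores themselves be much faster? And is anything lost by insisting on greedy deletions?

In this paper, we answer both questions by counting calls to the score or to the test. We first show that scores can be exponentially more powerful than tests. The reason is transitivity. Local consistency orders parent sets that differ by one node, and a chain of such inequalities orders two distant parent sets. An algorithm can compare the two ends of the chain without finding the independence in the middle.

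The property that exhibits this gap is not hereditary, and we prove that it cannot be. For every hereditary property, a suitable choice of delete operators makes greedy search optimal among all deterministic score-based algorithms, up to a square and a polynomial factor. The proof constructs perfect distributions whose entropies, on all the sets that a given algorithm examines, depend only on the size of the set.

We also show that for any property, hereditary or not, greedy deletion loses only a polynomial factor against arbitrary tests. From the conditioning set of any one independence that the current state lacks, we compute $O(n^4)$ delete operators, one of which must improve the score.

Our results concern the number of calls in the large-sample limit, and not running time or sample size. The lower bound for scores uses variables with many states, so it does not constrain algorithms designed only for binary or Gaussian domains.

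Section 2 reviews earlier work, and Section 3 defines the three costs that we compare. Section 4 presents the results, and Section 5 lists open problems. The two longer proofs appear in the appendices.

## 2 RELATED WORK

Cowell (2001) shows that, for complete data and a given node ordering, cross-entropy test statistics and differences of log scores are the same numbers. He concludes that the division between the two approaches is largely one of interpretation. Scutari et al. (2019) compare the approaches empirically. We draw the line at what an algorithm retains: a constraint-based algorithm such as PC (Spirtes et al., 1993) keeps a yes-or-no decision, whereas a score-based algorithm may keep the number. The tree algorithm of Chow and Liu (1968) is a familiar use of such numbers, but trees can also be learned with polynomially many tests.

Several algorithms have guarantees for particular graph classes. Chickering and Meek (2015) use $n^{O(k)}$ evaluations when $k$ bounds the number of parents, the clique size or the v-width. Chickering (2020) shows that with at most $k$ parents per node, the operators need condition on only $k$ variables. Mokhtarian et al. (2021) learn the same class with $2^kn^{O(1)}$ tests. Franquesa Monés et al. (2026) use $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the generative CPDAG.

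Zhang et al. (2024) and Franquesa Monés et al. (2026) prove that $2^{\Omega(s)}$ tests are necessary, by hiding a separating set inside a clique. Our lower bound for tests uses the same counting principle. Such bounds do not carry over to scores in general, as our separation shows.

We borrow several other ideas. Lemma 3 adapts the way in which Chickering and Meek (2015) prune sinks and apply weak transitivity. The partition in Lemma 4 resembles the partition graphs that Shiragur et al. (2024) learn with polynomially many tests. Copy-and-parity distributions that witness d-connection go back to Geiger and Pearl (1990). Making a set function appear symmetric is a standard way to prove value-oracle lower bounds (Nemhauser and Wolsey, 1978). Here the function must also be the entropy of a distribution that is perfect with respect to an arbitrary given DAG.

## 3 NOTATION AND BACKGROUND

Upper-case letters denote nodes, bold letters denote sets of nodes, and calligraphic letters denote graphs. The domain is $\mathbf V$. We identify a node with the singleton that contains it. Every node is its own ancestor and descendant, and the word *proper* excludes the node itself. The *family* of a node consists of the node and its parents. We write $\mathcal G[\mathbf W]$ for an induced subgraph.

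A walk, which may repeat nodes, is *$\mathbf Z$-active* if its colliders are in $\mathbf Z$ and its other nodes are not. For disjoint sets, the d-separation statement $\mathbf X\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$ means that no $\mathbf Z$-active walk joins $\mathbf X$ to $\mathbf Y$. A distribution is *perfect* with respect to $\mathcal G$ if these statements are exactly its independences. We write $\mathcal G\le\mathcal H$ if every d-separation of $\mathcal H$ holds in $\mathcal G$. The two DAGs are *equivalent* if the converse also holds, and otherwise we write $\mathcal G<\mathcal H$.

An equivalence class is represented by its completed partially directed graph, or CPDAG. The CPDAG $\mathcal C$ has the common skeleton of its *members*, and an edge is directed when all members agree on its direction. We extend $\le$ and $<$ to CPDAGs. Within $\mathcal C$, we write $\mathbf{Pa}_Y$ for the parents of $Y$ and $\mathbf N_Y$ for its *neighbors*, the nodes joined to it by undirected edges. A *component* is a connected component of the undirected part. All nodes of a component have the same parents.

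A *property* $\Pi$ is a set of DAGs that is closed under equivalence and under renaming of nodes. It is *hereditary* if it is also closed under taking induced subgraphs.

### 3.1 Scores and Tests

A *test* reveals whether $\mathbf X\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$, for any three disjoint sets. An *evaluation* reveals one local term $Score(Y,\mathbf Z)$ of a decomposable score. We call a score *valid* for $\mathcal G$ if it gives equivalent DAGs the same total and is locally consistent:
$$Score(Y,\mathbf Z\cup X)-Score(Y,\mathbf Z)\quad\text{is negative if }X\perp_{\mathcal G}Y\mid\mathbf Z\text{ and positive otherwise.}$$
These are the large-sample assumptions of Chickering (2002) and of SGES. For example, suppose that every variable has $r\ge2$ states and the distribution is perfect with respect to $\mathcal G$. With $H$ denoting entropy in bits, the exact description-length score
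$$Score(Y,\mathbf Z)=-m\,H(Y\mid\mathbf Z)-\tfrac12(r-1)\,r^{|\mathbf Z|}\log m \tag{1}$$
is valid for all sufficiently large $m$.

Consider deterministic adaptive algorithms that return the class of $\mathcal G$ for every $\mathcal G\in\Pi$ with at most $n$ nodes. We write $q^{\rm test}_\Pi(n)$ for the least worst-case number of tests. We write $q^{\rm score}_\Pi(n)$ for the least worst-case number of evaluations when the algorithm must succeed for every valid score.

### 3.2 Selective Search

We write a GES delete operator for $\mathcal C$ as a triple $(X,Y,\mathbf P)$. Here $\mathbf P=\mathbf{Pa}_Y\cup\mathbf K$ for a clique $\mathbf K\subseteq\mathbf N_Y$, and $X\in\mathbf P$. The operator removes $X\to Y$ from a member in which $Y$ has parents $\mathbf P$. Its score is $Score(Y,\mathbf P\setminus X)-Score(Y,\mathbf P)$.

We call the operator *sound* if $X\perp_{\mathcal G}Y\mid\mathbf P\setminus X$, which holds exactly when its score is positive. A sound operator preserves the relation $\mathcal G\le\mathcal C$ (Chickering and Meek, 2015, Lemma 2).

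A *selective search* assigns a list of delete operators to each CPDAG. It starts from the complete graph, and it applies a positive-scoring operator from the current list until there is none. It must reach the class of $\mathcal G$ whichever such operator it applies, so in particular it may apply the best one. This is guaranteed if the list for $\mathcal C$ contains a sound operator whenever $\mathcal G\in\Pi$ and $\mathcal G<\mathcal C$. Each step removes an edge, so at most $n^2$ lists are scored.

We write $q^{\rm greedy}_\Pi(n)$ for the least worst-case cost of a selective search, charging two evaluations per listed operator. Such a search can be run with either scores or tests, and therefore
$$q^{\rm score}_\Pi(n)\le q^{\rm greedy}_\Pi(n),\qquad q^{\rm test}_\Pi(n)\le q^{\rm greedy}_\Pi(n).$$
Unless we say otherwise, the constants in our asymptotic bounds are absolute.

## 4 SCORES VERSUS TESTS

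### 4.1 AN EXPONENTIAL SEPARATION

**Theorem 1.** *There is a property $\Pi$ with*
$$q^{\rm score}_\Pi(n)=O(n^2)\qquad\text{and}\qquad q^{\rm test}_\Pi(n)=\Omega(2^{n/8}/n^2).$$
*The score-based algorithm only compares pairs of parent sets for the same node. The lower bound also holds for randomized algorithms that succeed with probability $1/2$.*

Fix $t\ge5$ and a set $J\subseteq\{1,\dots,t\}$. We define a DAG $\mathcal G_J$ on $8t$ nodes. Its *core* consists of nodes $Y_1,\dots,Y_t$ and three sets $\mathbf W_0,\mathbf W_1,\mathbf W_2$, each with $t$ nodes indexed by $1,\dots,t$. Let $\mathbf A_b$ contain the nodes of $\mathbf W_b$ whose index is in $J$, and let $\mathbf B_b=\mathbf W_b\setminus\mathbf A_b$. Let $b(j)=1$ if $j\in J$, and $b(j)=2$ otherwise. The core has the following edges.

1. The sets $\mathbf A_0$ and $\mathbf B_0$ are cliques, directed by increasing index.
2. Every node of $\mathbf A_0$ is a parent of every node of $\mathbf W_1\cup\mathbf W_2$.
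3. The node $Y_j$ is a child of every node of $\mathbf A_{b(j)}$ and a parent of every node of $\mathbf B_{b(j)}$.
4. Every node of $\mathbf B_0$ is a child of every core node outside $\mathbf B_0$.

List the core nodes as $C_1,\dots,C_{4t}$, in an order that does not depend on $J$. We complete $\mathcal G_J$ with a path of *tags* $L_1\to\dots\to L_{4t}$ and the edges $C_i\to L_i$. The property $\Pi$ consists of all DAGs equivalent to a renaming of some $\mathcal G_J$.

We say that $\mathbf Z$ *hits* $J$ if, for some $b$, the set $\mathbf Z\cap\mathbf W_b$ is $\mathbf A_b$ with at most two nodes removed.

**Lemma 1.** *If $\mathbf Z$ does not hit $J$, then any two core nodes outside $\mathbf Z$ are joined by a $\mathbf Z$-active walk within the core of $\mathcal G_J$.*

**Proof:** We may assume that the nodes $X$ and $X'$ are distinct and not adjacent. Then neither is in $\mathbf B_0$, and at most one is in $\mathbf A_0$. If $\mathbf Z$ meets $\mathbf B_0$, a common child provides the walk. Otherwise $\mathbf Z$ omits at least three nodes of $\mathbf A_0$, and we choose $A\in\mathbf A_0$ outside $\mathbf Z\cup\{X,X'\}$.

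We construct an active walk from $A$ to $X$. If $X\in\mathbf A_0\cup\mathbf W_1\cup\mathbf W_2$, we use the edge between them. Suppose that $X=Y_j$. Because $\mathbf Z$ does not hit $J$, it contains some $U\in\mathbf B_{b(j)}$ or omits some $U\in\mathbf A_{b(j)}$. We use $A\to U\leftarrow Y_j$ or $A\to U\to Y_j$, respectively.

We do the same for $X'$. At most one of the two walks is into $A$, so their concatenation is active. ∎

**Proof of Theorem 1:** We begin with the algorithm. The moral graph joins two nodes exactly when they are dependent given all other nodes, so $O(n^2)$ evaluations determine it. In this graph, every core node has degree at least $t\ge5$. The tag $L_i$ is adjacent to those of $L_{i-1},L_{i+1},C_i,C_{i+1}$ that exist, and to nothing else. Thus the tags are the nodes of degree at most four, and $L_{4t}$ is the only one of degree two. Following the path back from $L_{4t}$ identifies every $L_i$ and every $C_i$.

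It remains to find $J$. Let $b=b(j)$. Local consistency gives
$$Score(Y_j,\mathbf W_b)\ \ge\ Score(Y_j,\mathbf A_b)\ >\ Score(Y_j,\mathbf A_b\cup\mathbf W_{3-b})\ \ge\ Score(Y_j,\mathbf W_{3-b}). \tag{2}$$
The outer inequalities hold because adding a node that is adjacent to $Y_j$ always increases the score. The middle one holds because $\mathbf A_b$ is the parent set of $Y_j$ and $\mathbf W_{3-b}$ contains no descendant of $Y_j$. Hence $j\in J$ if and only if $Score(Y_j,\mathbf W_1)>Score(Y_j,\mathbf W_2)$, and $2t$ further evaluations determine $J$.

For the lower bound, let $\mathcal G^*$ have a complete core and the same tags. Its class does not depend on how the core is ordered, so we may take $\mathcal G_J$ to be a subgraph of $\mathcal G^*$. We claim that if $\mathbf Z$ does not hit $J$, then every test with conditioning set $\mathbf Z$ has the same answer in both graphs.

An active walk in $\mathcal G_J$ is also one in $\mathcal G^*$. Conversely, take an active walk in $\mathcal G^*$ and a maximal segment of it within the core. Each end of the segment is an endpoint of the walk or is the tail of a walk edge into a tag. Both ends are therefore outside $\mathbf Z$, and they remain non-colliders when we replace the segment by the walk of Lemma 1. Replacing every segment proves the claim.

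One set $\mathbf Z$ hits at most $3\left(1+t+\binom t2\right)\le3t^2$ sets $J$. Fix the random choices of an algorithm, and answer its first $q$ tests according to $\mathcal G^*$. These answers are correct for all but $3qt^2$ sets $J$. Different sets $J$ give different skeletons, so the resulting output is right for at most one of them. For a uniformly random $J$, the success probability is thus at most $(3qt^2+1)/2^t$. Taking $t=\lfloor n/8\rfloor$ completes the proof. ∎

### 4.2 GENERATING DELETIONS

In this section, we show how to turn an arbitrary conditioning set into delete operators. We use two kinds of operators, of which the first depends only on the state.

**Definition 1 (Basic operator).** An operator $(X,Y,\mathbf{Pa}_Y\cup\mathbf K)$ is *basic* if the clique $\mathbf K$ has one of the following forms:

- (i) $\mathbf K=\emptyset$;
- (ii) $\mathbf K=\big((\mathbf N_A\cap\mathbf N_{A'})\cup A\big)\setminus Y$, for non-adjacent neighbors $A,A'$ of $Y$;
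- (iii) $\mathbf K=\mathbf N_Y\cap\mathbf{Pa}_D$, for a child $D$ of $Y$ in $\mathcal C$.

**Definition 2 (Guided operator).** Let $\mathbf Q$ be a maximal clique of a component whose parent set is $\mathbf P$. Let $\mathbf K$ be empty or equal to $\mathbf Q\cap\mathbf N_E$ for a node $E\notin\mathbf Q$. We call $(\mathbf B,\mathbf R)=(\mathbf P\cup\mathbf K,\ \mathbf Q\setminus\mathbf K)$ a *frame*. For $\mathbf Z\subseteq\mathbf V$, the set $\mathbf{Ops}(\mathcal C,\mathbf Z)$ consists of the operators
$$\big(X,\ Y,\ (\mathbf B\cup(\mathbf Z\cap\mathbf R)\cup X)\setminus Y\big)$$
for all frames $(\mathbf B,\mathbf R)$, all $Y\in\mathbf R$ and all $X\in(\mathbf B\cup\mathbf R)\setminus Y$.

Components are chordal, so together they have at most $n$ maximal cliques, and there are at most $n^2$ frames. There are thus $O(n^4)$ basic operators, and at most $n^4$ operators in $\mathbf{Ops}(\mathcal C,\mathbf Z)$.

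We say that $\mathbf Z$ *splits* a DAG $\mathcal F$ with nodes $\mathbf W$ if $X\perp_{\mathcal F}Y\mid(\mathbf Z\cap\mathbf W)\setminus\{X,Y\}$ for some distinct $X,Y\in\mathbf W$.

**Theorem 2.** *Suppose that $\mathcal G<\mathcal C$ and that no basic operator for $\mathcal C$ is sound.*

1. *If an independence with conditioning set $\mathbf Z$ holds in $\mathcal G$ but not in $\mathcal C$, then $\mathbf{Ops}(\mathcal C,\emptyset)\cup\mathbf{Ops}(\mathcal C,\mathbf Z)$ contains a sound operator.*
2. *There is a non-complete induced subgraph $\mathcal F$ of $\mathcal G$ such that $\mathbf{Ops}(\mathcal C,\mathbf Z)$ contains a sound operator for every $\mathbf Z$ that splits $\mathcal F$.*

We prove Theorem 2 in Appendix B. Its first part lets a selective search imitate any constraint-based algorithm.

**Theorem 3.** *For every property $\Pi$,*
$$q^{\rm test}_\Pi(n)\ \le\ q^{\rm greedy}_\Pi(n)\ =\ O\big(n^6\,(q^{\rm test}_\Pi(n)+1)\big).$$

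**Proof:** View an optimal test-based algorithm as a decision tree. For a state $\mathcal C$, follow the tree while answering each test according to $\mathcal C$. This makes no calls. Collect the conditioning sets along the way, together with $\emptyset$. If the leaf outputs a class $\mathcal C'<\mathcal C$, also collect the conditioning set of one independence that holds in $\mathcal C'$ but not in $\mathcal C$. The list for $\mathcal C$ consists of the basic operators and of $\mathbf{Ops}(\mathcal C,\mathbf Z)$ for each collected $\mathbf Z$.

Let $\mathcal G\in\Pi$ with $\mathcal G<\mathcal C$. If some answer was wrong for $\mathcal G$, the tested independence holds in $\mathcal G$ but not in $\mathcal C$. If none was wrong, the leaf outputs the class of $\mathcal G$. In either case, Theorem 2 shows that the list contains a sound operator. ∎

### 4.3 HEREDITARY PROPERTIES

We now bound what scores can achieve. A *$\theta$-random* subset of a set contains each element independently with probability $\theta$.

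**Definition 3 (Separation probability).** For a non-complete DAG $\mathcal F$, let
$$\delta(\mathcal F)=\max_{X\ne Y}\ \max_{0\le\theta\le1}\ \Pr\big[X\perp_{\mathcal F}Y\mid\mathbf Z\big],$$
where $\mathbf Z$ is a $\theta$-random subset of the other nodes. Let $\Lambda_\Pi(n)$ be the maximum of $1/\delta(\mathcal F)$ over non-complete $\mathcal F\in\Pi$ with at most $n$ nodes, or $1$ if there is no such DAG.

**Theorem 4.** *For every property $\Pi$,*
$$\Lambda_\Pi(n)\ \le\ 16\,n^2(n+1)^3\,\big(q^{\rm score}_\Pi(n)+1\big)^2 .$$
*The bound holds even for algorithms that need succeed only on valid scores of the form (1), computed from perfect discrete distributions.*

The proof is in Appendix B. It must deal with inequalities such as (2), which force the score to reveal information at sets far from any separating set. We show that two evaluated sets can constrain each other only if a certain hybrid of them is a separating set. Summing over pairs of evaluations produces the square.

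**Theorem 5.** *For every hereditary property $\Pi$, we have $q^{\rm greedy}_\Pi(n)=O(n^9\Lambda_\Pi(n))$. Consequently,*
$$\max\big\{q^{\rm score}_\Pi(n),\ q^{\rm test}_\Pi(n)\big\}\ \le\ q^{\rm greedy}_\Pi(n)\ =\ O\big(n^{14}\,(q^{\rm score}_\Pi(n)+1)^2\big).$$

**Proof:** Write $\Lambda=\Lambda_\Pi(n)$. Draw $\theta$ uniformly from $[0,1]$, and then draw a $\theta$-random $\mathbf Z\subseteq\mathbf V$. Consider a non-complete $\mathcal F\in\Pi$ with nodes $\mathbf W\subseteq\mathbf V$, and a pair $X,Y$ that attains $\delta(\mathcal F)$.

Let $p_s$ be the fraction of the $s$-element subsets of $\mathbf W\setminus\{X,Y\}$ that d-separate this pair in $\mathcal F$. Because $\delta(\mathcal F)$ is a weighted average of the $p_s$, some $p_s$ is at least $1/\Lambda$. Under our draw, the size of $(\mathbf Z\cap\mathbf W)\setminus\{X,Y\}$ is uniform on $\{0,\dots,|\mathbf W|-2\}$, and the set is uniform given its size. Hence $\mathbf Z$ splits $\mathcal F$ with probability at least $1/(n\Lambda)$.

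There are at most $2^n3^{n(n-1)/2}<e^{n^2}$ DAGs on subsets of $\mathbf V$. By the union bound, some collection of $\lceil n^3\Lambda\rceil$ sets contains a splitting set for every such $\mathcal F$. At state $\mathcal C$, we list the basic operators and $\mathbf{Ops}(\mathcal C,\mathbf Z)$ for every $\mathbf Z$ in this collection.

If $\mathcal G\in\Pi$ and $\mathcal G<\mathcal C$, then every induced subgraph of $\mathcal G$ is in $\Pi$. The second part of Theorem 2 therefore supplies a sound operator. Each list has $O(n^7\Lambda)$ operators, which proves the first bound. The second follows from Theorem 4. ∎

Thus, if any deterministic score-based algorithm learns a hereditary class with polynomially many evaluations, some selective search does too. The property of Theorem 1 escapes this conclusion because its tags, which tell the algorithm what to compare, cannot be deleted.

### 4.4 COMPLEXITY MEASURES

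We illustrate these bounds with the three measures for which SGES uses $n^{O(k)}$ evaluations.

Suppose that $\mathcal F$ is not complete and has at most $k$ parents per node. If some sink is not adjacent to every other node, then $\theta=1$ gives $\delta(\mathcal F)=1$. Otherwise $\mathcal F$ has at most $k+1$ nodes, and $\theta=1/2$ gives $\delta(\mathcal F)\ge2^{-k}$. A selective search therefore needs only $O(2^kn^9)$ evaluations, in line with the test bound of Mokhtarian et al. (2021).

No such improvement is possible for clique size or v-width, however the score is used. Fix $k\ge4$, and let $a=\lfloor k/2\rfloor-1$ and $\ell=\lfloor n/2\rfloor-a\ge2$. Form four layers: a clique of size $a$, two edgeless layers of size $\ell$, and another clique of size $a$. Include every edge from an earlier layer to a later one. The largest clique has $2a+2\le k$ nodes, and the v-width is no larger.

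Non-adjacent pairs occur only within the two middle layers. A separating set for such a pair contains the preceding layer and avoids the following one. Hence
$$\delta\le\max_\theta\theta^a(1-\theta)^\ell\le\binom{a+\ell}{a}^{-1}.$$
By Theorem 4, every deterministic algorithm needs $\Omega_k(n^{k/4-4})$ evaluations for either class.

## 5 CONCLUSION

Up to polynomial factors, selective greedy search is exactly as powerful as independence testing. Scores can be exponentially more powerful than both. For the hereditary properties that SGES was designed to exploit, their advantage is at most quadratic.

We have not determined whether the square in Theorem 5 is necessary. Our proof of Theorem 4 tailors the distribution to the sets that the algorithm evaluates, so it does not cover randomized score-based algorithms. It would also be useful to prove that theorem for a fixed number of states. Finally, the property in Theorem 1 was built for the purpose. Whether comparisons such as (2) can save work on networks met in practice is an empirical question.

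# Appendices

## A Additional Background

### A.1 D-separation

Let $\mathbf{An}_{\mathcal G}(\mathbf T)$ denote the ancestors of $\mathbf T$. Let $M_{\mathcal G}(\mathbf T)$ be the undirected graph on $\mathbf{An}_{\mathcal G}(\mathbf T)$ in which two nodes are joined when they lie in the family of some node of $\mathbf{An}_{\mathcal G}(\mathbf T)$. The *moral criterion* (Lauritzen et al., 1990) states that $\mathbf X\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$ if and only if every path from $\mathbf X$ to $\mathbf Y$ in $M_{\mathcal G}(\mathbf X\cup\mathbf Y\cup\mathbf Z)$ meets $\mathbf Z$.

Every node is d-separated from its other non-descendants by its parents. D-separation is symmetric, and it also has the following properties (Pearl, 1988).

- *Composition and decomposition:* $\mathbf X\perp\mathbf Y\mid\mathbf Z$ if and only if $X\perp Y\mid\mathbf Z$ for all $X\in\mathbf X$ and $Y\in\mathbf Y$.
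- *Weak union:* $\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z$ implies $\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf W$.
- *Intersection:* $\mathbf X\perp\mathbf Y\mid\mathbf Z\cup\mathbf W$ and $\mathbf X\perp\mathbf W\mid\mathbf Z\cup\mathbf Y$ imply $\mathbf X\perp\mathbf Y\cup\mathbf W\mid\mathbf Z$.
- *Weak transitivity:* $\mathbf X\perp\mathbf Y\mid\mathbf Z$ and $\mathbf X\perp\mathbf Y\mid\mathbf Z\cup D$ imply $D\perp\mathbf X\mid\mathbf Z$ or $D\perp\mathbf Y\mid\mathbf Z$.

**Lemma 2.** *Suppose that $\mathbf X\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$.*

1. *If $L\in\mathbf Z$ is a sink of $\mathcal G$, then $L\perp_{\mathcal G}\mathbf X\mid\mathbf Z\setminus L$ or $L\perp_{\mathcal G}\mathbf Y\mid\mathbf Z\setminus L$.*
2. *If $D$ is an ancestor of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ that lies outside this set, then $D\perp_{\mathcal G}\mathbf X\mid\mathbf Z$ or $D\perp_{\mathcal G}\mathbf Y\mid\mathbf Z$.*

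**Proof:** Removing $L$ from $\mathbf Z$ replaces the moral graph by a subgraph that does not contain $L$. Adding $D$ to $\mathbf Z$ leaves the moral graph unchanged. In both cases the separation persists, and weak transitivity applies. ∎

### A.2 CPDAGs and Chordal Graphs

We use the following standard facts (Andersson et al., 1997; Chickering, 2002). The components of a CPDAG induce undirected chordal graphs. They can be ordered so that every directed edge points to a later component. The members of the class are obtained by orienting the components independently, each without cycles or v-structures. Any clique of a component can be placed first in that component, in any order.

An edge $X\to Y$ of a member is *covered* if the parent set of $Y$ is the family of $X$. A covered edge is undirected in the CPDAG.

The maximal cliques of a connected chordal graph can be arranged in a tree in which the cliques containing any given node form a subtree. If $\mathbf Q$ and $\mathbf Q'$ are adjacent in this tree, then $\mathbf Q\cap\mathbf Q'$ separates $\mathbf Q\setminus\mathbf Q'$ from $\mathbf Q'\setminus\mathbf Q$ (Blair and Peyton, 1993).

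## B Proofs

### B.1 Intermediate Result: "The Alignment Lemma"

The relation $\mathcal G\le\mathcal C$ allows compelled edges of $\mathcal C$ to point against $\mathcal G$. We show that a basic operator is available whenever the orientations cannot be reconciled.

**Lemma 3.** *If $\mathcal G\le\mathcal C$ and no basic operator is sound, then some member of $\mathcal C$ contains $\mathcal G$ as a subgraph.*

**Proof:** We use induction on the number of nodes, the case of one node being trivial. Order the components as in Appendix A.2. Let $\tau$ be the last component that contains a sink of $\mathcal G$, let $L\in\tau$ be such a sink, and let $\mathbf P=\mathbf{Pa}_L$. All d-separations below are asserted for $\mathcal G$. Those read from a member of $\mathcal C$ hold because $\mathcal G\le\mathcal C$.

*Step 1: $\mathbf N_L$ is a clique.* Otherwise $L$ lies in two maximal cliques of $\tau$, and hence in two that are adjacent in the clique tree. Let $\mathbf K$ be their intersection, and choose $A$ and $A'$ outside $\mathbf K$, one from each. Since $\mathbf K$ separates $A$ from $A'$, these nodes are not adjacent and $\mathbf K=\mathbf N_A\cap\mathbf N_{A'}$.

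Take a member that orders $\tau$ with $\mathbf K$ first and $A$ next. There $A$ has parents $\mathbf P\cup\mathbf K$. Also $A'$ is not a descendant of $A$, because a directed path between them would stay in $\tau$ and cross $\mathbf K$. Thus $A\perp A'\mid\mathbf P\cup\mathbf K$. By Lemma 2(1), the set $(\mathbf P\cup\mathbf K)\setminus L$ separates $L$ from $A$ or from $A'$. This makes a basic operator of type (ii) sound, a contradiction.

*Step 2: $L$ has no child in $\mathcal C$.* Otherwise choose a child $D$ in the earliest possible component. Let $\mathbf Q=\mathbf{Pa}_D$, and let $\mathbf W$ be the union of the components before that of $D$. Take a member in which $D$ is first in its component and all of $\mathbf N_L$ are parents of $L$. In this member, $\mathbf W$ contains no proper descendant of $L$ or of $D$. In particular,
$$D\perp\mathbf W\setminus\mathbf Q\mid\mathbf Q. \tag{3}$$

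Suppose first that some $A\in\mathbf Q\setminus L$ is not adjacent to $L$. Then $L\perp A\mid\mathbf W\setminus\{L,A\}$. Every sink of $\mathcal G$ lies in $\mathbf W$, so $D$ is a $\mathcal G$-ancestor of $\mathbf W$. By Lemma 2(2), we have $D\perp X\mid\mathbf W\setminus\{L,A\}$ for some $X\in\{L,A\}$. Composition and weak union give $D\perp X\mid\mathbf W\setminus X$. Intersection with (3) gives $D\perp X\mid\mathbf Q\setminus X$, so a basic operator of type (i) is sound.

We may therefore assume that $\mathbf Q\subseteq\mathbf P\cup\mathbf N_L\cup L$. Let $\mathbf K=\mathbf Q\cap\mathbf N_L$, which is a clique, and let $\mathbf E=\mathbf P\setminus\mathbf Q$. Suppose that $\mathbf E$ were empty. Then $L\to D$ would be covered in a member that begins $\tau$ with $\mathbf K$ followed by $L$, and that places $D$ first in its component. This is impossible, because the edge is directed in $\mathcal C$.

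Hence $\mathbf E\neq\emptyset$, and (3) gives $D\perp\mathbf E\mid\mathbf Q$. By Lemma 2(1), either $L\perp D\mid\mathbf Q\setminus L$ or $L\perp\mathbf E\mid\mathbf Q\setminus L$. In the first case, a basic operator of type (i) is sound. In the second case, note that $(\mathbf Q\setminus L)\cup\mathbf E=\mathbf P\cup\mathbf K$. Weak union then shows that $(E,L,\mathbf P\cup\mathbf K)$ is sound for any $E\in\mathbf E$, and this operator is basic of type (iii). This completes Step 2.

*Step 3: removing $L$.* By Steps 1 and 2, $L$ is a sink of some member $\mathcal H$. Removing a sink does not change the d-separations among the other nodes, so $\mathcal G-L\le\mathcal H-L$. Every member of $\mathcal C$ restricts to a DAG equivalent to $\mathcal H-L$. Conversely, every such DAG extends to a member when we restore $L$ as a sink. Thus the CPDAG of $\mathcal H-L$ is $\mathcal C-L$.

In $\mathcal C$, the node $L$ is not a parent of any node, and it is not a common neighbor of two non-adjacent nodes. Every basic operator for $\mathcal C-L$ is therefore basic for $\mathcal C$, and so it is not sound. By induction, a member of $\mathcal C-L$ contains $\mathcal G-L$. We restore $L$ as a sink. The result contains $\mathcal G$, because $L$ is a sink of $\mathcal G$ and every adjacency of $\mathcal G$ is present in $\mathcal C$. ∎

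### B.2 Intermediate Result: "The Block Lemma"

Let $\mathcal H$ be a member of $\mathcal C$ that contains $\mathcal G$. For each node that has outgoing covered edges in $\mathcal H$, select one of them. No node has two incoming covered edges, since their tails would be parents of each other. The selected edges therefore partition the nodes into directed paths, which we call *blocks*.

The *base* of a block $\mathbf R=(R_1,\dots,R_k)$ is the set $\mathbf B$ of $\mathcal H$-parents of $R_1$. The $\mathcal H$-parents of $R_i$ are then $\mathbf B\cup\{R_1,\dots,R_{i-1}\}$.

**Lemma 4.** *Let $\mathbf R$ be a block with base $\mathbf B$.*

1. *The pair $(\mathbf B,\mathbf R)$ is a frame.*
2. *Let $Y\in\mathbf R$ and $X\in(\mathbf B\cup\mathbf R)\setminus Y$. If $(\mathbf Z\cap\mathbf R)\setminus\{X,Y\}$ d-separates $X$ from $Y$ in $\mathcal G[\mathbf R\cup X]$, then the corresponding operator in $\mathbf{Ops}(\mathcal C,\mathbf Z)$ is sound.*

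**Proof:** (1) Covered edges are undirected in $\mathcal C$, so $\mathbf R$ lies in one component $\tau$. Within $\tau$, the $\mathcal H$-family of any node is a clique. Put $\mathbf K=\mathbf B\cap\tau$. Then $\mathbf Q=\mathbf K\cup\mathbf R$ is the family of $R_k$ within $\tau$.

Suppose that $\mathbf Q$ is not a maximal clique. Every node that extends it is a child of $R_k$, and hence of all of $\mathbf Q$. The topologically first such node has exactly $\mathbf Q$ as its parents within $\tau$. It thus receives a covered edge from $R_k$, which contradicts the fact that the block ends there.

It remains to describe $\mathbf K$ when it is not empty. Let $U$ be its last node, so that the family of $U$ contains $\mathbf B$. There are two cases.

- If $U$ has a parent $E\notin\mathbf B$, then $E\in\tau$ and $E$ is adjacent to all of $\mathbf K$. As a proper ancestor of $R_1$ outside $\mathbf B$, the node $E$ lies outside $\mathbf Q$ and is adjacent to no node of $\mathbf R$.
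- Otherwise $U\to R_1$ is covered. It was not selected, so another covered edge $U\to E$ was. The parent set of $E$ is $\mathbf B$. Again $E$ lies in $\tau\setminus\mathbf Q$, and it is adjacent to all of $\mathbf K$ and to no node of $\mathbf R$.

In both cases $\mathbf K=\mathbf Q\cap\mathbf N_E$.

(2) Let $\mathbf Z'=(\mathbf Z\cap\mathbf R)\setminus\{X,Y\}$ and $\mathbf T=\mathbf B\cup\mathbf Z'\cup\{X,Y\}$. In $\mathcal G$, all parents of nodes of $\mathbf R$ lie in $\mathbf B\cup\mathbf R$, and no node of $\mathbf R$ is an ancestor of $\mathbf B$. Thus $\mathbf{An}_{\mathcal G}(\mathbf T)$ is the disjoint union of $\mathbf{An}_{\mathcal G}(\mathbf B)$ and the set $\mathbf R_0$ of ancestors of $\mathbf T\cap\mathbf R$ in $\mathcal G[\mathbf R]$.

The families of nodes in $\mathbf{An}_{\mathcal G}(\mathbf B)$ miss $\mathbf R$, and those of nodes in $\mathbf R_0$ lie in $\mathbf B\cup\mathbf R$. Consider a path from $Y$ to $X$ in $M_{\mathcal G}(\mathbf T)$ that avoids $(\mathbf B\cup\mathbf Z')\setminus X$. It must stay in $\mathbf R\cup X$ and use only families of nodes in $\mathbf R_0$. It is then also a path in $M_{\mathcal G[\mathbf R\cup X]}(\mathbf Z'\cup\{X,Y\})$ that avoids $\mathbf Z'$, contrary to the hypothesis. Hence $X\perp_{\mathcal G}Y\mid(\mathbf B\cup\mathbf Z')\setminus X$. ∎

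### B.3 Main Result: Proof of Theorem 2

Choose $\mathcal H$ by Lemma 3, and partition it into blocks.

*Part 1.* By composition and decomposition, there are single nodes $X,Y$ that $\mathbf Z$ separates in $\mathcal G$ but not in $\mathcal H$. Suppose that no operator in $\mathbf{Ops}(\mathcal C,\emptyset)\cup\mathbf{Ops}(\mathcal C,\mathbf Z)$ is sound.

We first apply Lemma 4(2) with the empty set. In each block, $R_1$ is marginally d-connected in $\mathcal G[\mathbf R]$ to every other node. It has no parents there, so it is a $\mathcal G$-ancestor of all of $\mathbf R$. Likewise each $U\in\mathbf B$ is marginally d-connected to $R_1$ in $\mathcal G[\mathbf R\cup U]$. There $U$ has no parents and $R_1$ has no other possible parent, so $U\to R_1$ is an edge of $\mathcal G$.

Let $\mathbf T=\mathbf Z\cup\{X,Y\}$, and call a block *relevant* if it meets $\mathbf{An}_{\mathcal H}(\mathbf T)$. We claim that the first node of every relevant block lies in $\mathbf{An}_{\mathcal G}(\mathbf T)$. We use induction on these first nodes, in reverse topological order.

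If the block $\mathbf R$ meets $\mathbf T$, the claim is immediate. Otherwise a directed $\mathcal H$-path from $\mathbf R$ to $\mathbf T$ leaves the block at some $U\in\mathbf R$. Then $U$ is in the base of another relevant block $\mathbf R'$. In $\mathcal G$, the node $R_1$ is an ancestor of $U$, and $U$ is a parent of $R'_1$. The claim now follows from the induction hypothesis.

Consequently, the base of each relevant block is a clique of $M_{\mathcal G}(\mathbf T)$.

Take a shortest path from $X$ to $Y$ in $M_{\mathcal H}(\mathbf T)$ that avoids $\mathbf Z$. We claim that each interior node $U$ lies in the base of a relevant block. If it did not, then among the nodes of $\mathbf{An}_{\mathcal H}(\mathbf T)$, only those in the block of $U$ could have $U$ in their families. These families are nested, so the two nodes next to $U$ on the path would be joined, and the path could be shortened. It follows that every node of the path lies in $\mathbf{An}_{\mathcal G}(\mathbf T)$.

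Any two consecutive nodes $U,U'$ of the path lie in $\mathbf B\cup\mathbf R$ for some relevant block. If both are in $\mathbf B$, they are joined in $M_{\mathcal G}(\mathbf T)$. Otherwise say $U'\in\mathbf R$. By Lemma 4(2), they are connected by a path avoiding $\mathbf Z$ in
$$M_{\mathcal G[\mathbf R\cup U]}\big((\mathbf Z\cap\mathbf R)\cup\{U,U'\}\big).$$
This is a subgraph of $M_{\mathcal G}(\mathbf T)$, because $U,U'\in\mathbf{An}_{\mathcal G}(\mathbf T)$. Concatenating the pieces connects $X$ to $Y$ in $M_{\mathcal G}(\mathbf T)$ while avoiding $\mathbf Z$, which is a contradiction.

*Part 2.* Since $\mathcal G<\mathcal C$, some edge $X_0\to Y_0$ of $\mathcal H$ joins nodes that are not adjacent in $\mathcal G$. Let $\mathbf R$ be the block of $Y_0$, with base $\mathbf B$. If $\mathcal G[\mathbf R]$ is not complete, let $\mathcal F=\mathcal G[\mathbf R]$. Otherwise $X_0\in\mathbf B$, and we let $\mathcal F=\mathcal G[\mathbf R\cup X_0]$.

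In either case, every non-adjacent pair of $\mathcal F$ can be written as $X,Y$ with $Y\in\mathbf R$ and $\mathcal F=\mathcal G[\mathbf R\cup X]$. Lemma 4(2) therefore applies to every $\mathbf Z$ that splits $\mathcal F$. ∎

### B.4 Intermediate Result: "The Interpolation Lemma"

We turn to Theorem 4. Fix a DAG $\mathcal F$ on $n$ nodes $\mathbf V$. For each $\mathbf S\subsetneq\mathbf V$, we define a distribution $p_{\mathbf S}$ that hides at least one bit from $\mathbf S$.

Every node $U\notin\mathbf S$ has a bit $x_U$. If all parents of $U$ lie in $\mathbf S$, we call $U$ a *root*, and $x_U$ is a fresh uniform bit. Otherwise $x_U$ copies the bit of one fixed parent outside $\mathbf S$. There is at least one root, and we call the vector of root bits the *seed*. The variable at a node $Y$ consists of

- the bit $x_Y$, if $Y\notin\mathbf S$, and
- all parities $x_U\oplus x_{U'}$ for which $U,U'\notin\mathbf S$ lie together in the family of an ancestor of $Y$.

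Each variable is a function of the variables at its parents and of its own fresh bit, if it has one. Hence $p_{\mathbf S}$ factors according to $\mathcal F$.

All variables are linear in the seed over $\mathbb F_2$, and together they determine it. Let $\kappa_{\mathbf S}(\mathbf S')$ denote the conditional entropy $H(\mathbf V\mid\mathbf S')$ under $p_{\mathbf S}$. It equals the dimension of the space of seeds for which all variables in $\mathbf S'$ vanish, so it is an integer between $0$ and $n$. The all-ones seed makes every bit one and every parity zero. Therefore $\kappa_{\mathbf S}(\mathbf S)\ge1$.

To *combine* several distributions, we draw from them independently and give each node the tuple of its values. Entropies and conditional mutual informations add under this operation.

**Lemma 5.** *Any combination of copies of the $p_{\mathbf S}$ that uses each of them at least once is perfect with respect to $\mathcal F$.*

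**Proof:** Every d-separation holds in each copy. Conversely, suppose that $\mathbf S$ does not separate $X$ from $Y$. It suffices to show that they are dependent given $\mathbf S$ under $p_{\mathbf S}$.

Take a path from $X$ to $Y$ in $M_{\mathcal F}(\mathbf S\cup\{X,Y\})$ that avoids $\mathbf S$. The parity across each of its edges is held by $X$, by $Y$ or by a node of $\mathbf S$. Summing along the path gives
$$x_X\oplus f_X=x_Y\oplus f_Y\oplus f_{\mathbf S},$$
where each $f$ is a sum of parities held by the indicated nodes.

Condition on the event that all variables in $\mathbf S$ vanish. The left side, a function of the variable at $X$, then equals a function of the variable at $Y$. It is $0$ for the zero seed and $1$ for the all-ones seed, and both seeds belong to the event. The two variables are therefore dependent. ∎

We call an ordered pair $(\mathbf S,\mathbf S')$ a *conflict* for $\mathcal F$ if $\mathbf S\ne\mathbf S'$, $|\mathbf S|\le|\mathbf S'|$ and $\kappa_{\mathbf S}(\mathbf S')>0$.

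**Lemma 6.** *There are numbers $r$ and $c_0,\dots,c_n$, depending only on $n$, for which the following holds. Let $\mathcal L$ be a collection of subsets of $\mathbf V$ that contains no conflict for $\mathcal F$. Then some distribution with $r$ states per variable is perfect with respect to $\mathcal F$ and satisfies $H(\mathbf V\mid\mathbf S)=c_{|\mathbf S|}$ for all $\mathbf S\in\mathcal L$.*

**Proof:** Let $\beta=n2^{n+1}$. We choose weights $0<a_{\mathbf S}\le\beta^{\,n-|\mathbf S|}$ for all $\mathbf S\subsetneq\mathbf V$ so that
$$\sum_{\mathbf U\subsetneq\mathbf V}a_{\mathbf U}\,\kappa_{\mathbf U}(\mathbf S)=\beta^{\,n-|\mathbf S|}\qquad\text{for all }\mathbf S\in\mathcal L\setminus\{\mathbf V\}. \tag{4}$$
Set $a_{\mathbf U}=1$ for $\mathbf U\notin\mathcal L$, and treat the sets of $\mathcal L$ in decreasing order of size.

Consider $\mathbf S\in\mathcal L$ of size $j<n$. Because there are no conflicts, the other sets of $\mathcal L$ of size at most $j$ contribute nothing to (4). All remaining weights except $a_{\mathbf S}$ are already chosen and are at most $\beta^{\,n-j-1}$. Their total contribution is at most $2^nn\beta^{\,n-j-1}=\beta^{\,n-j}/2$. Since $1\le\kappa_{\mathbf S}(\mathbf S)\le n$, equation (4) determines a weight $a_{\mathbf S}$ in the required range. By induction, $(n!)^{n-j}a_{\mathbf S}$ is an integer.

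Now combine $(n!)^na_{\mathbf S}$ copies of each $p_{\mathbf S}$. The result is perfect by Lemma 5. It has the stated entropies, with $c_j=(n!)^n\beta^{\,n-j}$ for $j<n$ and $c_n=0$. The total number of seed bits is bounded by a function of $n$, so we can pad every state space to a common size $r$. ∎

### B.5 Intermediate Result: "The Hybrid Lemma"

The next lemma shows that conflicts are nearly as rare as separating sets.

**Lemma 7.** *Let $\mathcal F$ be a non-complete DAG on $n$ nodes, and let $\mathbf S_0,\mathbf S_0'$ be distinct sets with $|\mathbf S_0|\le|\mathbf S'_0|$. For a uniformly random permutation $\pi$ of the nodes, $(\pi\mathbf S_0,\pi\mathbf S_0')$ is a conflict for $\mathcal F$ with probability at most $2n^2(n+1)^3\delta(\mathcal F)$.*

**Proof:** The two sets divide $\mathbf V$ into four cells. Generate a pair $(\mathbf S,\mathbf S')$ by assigning the nodes to cells independently, with probabilities proportional to the original cell sizes. The original sizes are a most likely outcome among at most $(n+1)^3$ possibilities. Given these sizes, $(\mathbf S,\mathbf S')$ is distributed as $(\pi\mathbf S_0,\pi\mathbf S_0')$. Because $\mathbf S'_0\not\subseteq\mathbf S_0$, it suffices to prove that
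$$\Pr\big[\mathbf S'\not\subseteq\mathbf S\ \text{ and }\ \kappa_{\mathbf S}(\mathbf S')>0\big]\le2n^2\delta(\mathcal F). \tag{5}$$

The set $\mathbf S$ is $\theta$-random for $\theta=|\mathbf S_0|/n$. By discarding nodes of $\mathbf S'$ independently, we obtain a set $\mathbf S^-\subseteq\mathbf S'$ that is also $\theta$-random. For each ordered pair of distinct nodes $X,Y$, we define two events, each of probability at most $\delta(\mathcal F)$.

The *first event* requires that $Y$ be neither a parent nor a descendant of $X$, that all parents of $X$ lie in $\mathbf S$, and that no proper descendant of $X$ lie in $\mathbf S^-$. When the requirement on $Y$ holds, the probability is $\theta^{p}(1-\theta)^{d}$, where $X$ has $p$ parents and $d$ proper descendants. This is also the probability that a $\theta$-random subset of $\mathbf V\setminus\{X,Y\}$ contains all parents and no descendants of $X$. Every such subset separates $X$ from $Y$, which gives the bound.

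For the second event, let $\mathbf D=\mathbf S^-\cup Y$. Define a hybrid set $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ as follows.

- A node that has a proper descendant in $\mathbf D$ belongs to $\mathbf Z$ when it belongs to $\mathbf S$.
- Any other node belongs to $\mathbf Z$ when it belongs to $\mathbf S^-$.

Reveal the assignments in reverse topological order. The rule that applies to a node is determined before its own assignment is revealed, and either rule includes it with probability $\theta$. Thus $\mathbf Z$ is $\theta$-random. The *second event* is $X\perp_{\mathcal F}Y\mid\mathbf Z$, and its probability is at most $\delta(\mathcal F)$.

Now suppose that the event in (5) occurs. Choose $Y\in\mathbf S'\setminus\mathbf S$. Choose a nonzero seed of $p_{\mathbf S}$ for which all variables in $\mathbf S'$ vanish, and a root $X$ with $x_X=1$. We have $x_Y=0$, so $X\ne Y$. We show that one of the two events occurs for this pair.

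If $X$ is not an ancestor of $\mathbf D$, the first event occurs. Indeed, no descendant of $X$ lies in $\mathbf S^-\cup Y$, and the parents of $X$ lie in $\mathbf S$, which excludes $Y$.

Suppose instead that $X$ is an ancestor of $\mathbf D$ and that the second event fails. Take a path from $X$ to $Y$ in $M_{\mathcal F}(\mathbf Z\cup\{X,Y\})$ that avoids $\mathbf Z$. Both rules place only ancestors of $\mathbf D$ in $\mathbf Z$, so every node of this moral graph is an ancestor of $\mathbf D$.

An interior node of the path must have a proper descendant in $\mathbf D$. Otherwise it would itself lie in $\mathbf S^-$, and hence in $\mathbf Z$. The first rule therefore applies to it, and it lies outside $\mathbf S$. So every node of the path has a bit.

Consecutive nodes of the path lie in the family of an ancestor of $\mathbf D\subseteq\mathbf S'$. Their parity is held by a node of $\mathbf S'$, and so it vanishes. It follows that $x_X=x_Y$, a contradiction.

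Summing over the pairs $X,Y$ proves (5). ∎

### B.6 Main Result: Proof of Theorem 4

Consider an algorithm that uses at most $q$ evaluations, and let $\mathcal F\in\Pi$ be non-complete. The claimed bound increases with the domain size, so we may assume that $\mathcal F$ has exactly $n$ nodes. If $\mathcal F$ has no edges, then $\delta(\mathcal F)=1$ and there is nothing to prove. Assume that it has an edge.

As the DAG and the collection $\mathcal L$ vary, Lemma 6 produces finitely many distributions on $n$ nodes. Fix $m$ large enough that the score (1) is valid for each of them. Run the algorithm for at most $q$ evaluations, answering each request for $Score(Y,\mathbf Z)$ with
$$-m\,\big(c_{|\mathbf Z|}-c_{|\mathbf Z|+1}\big)-\tfrac12(r-1)\,r^{|\mathbf Z|}\log m .$$
These answers do not depend on any graph. Let $\mathcal L$ contain the sets $\mathbf Z$ and $\mathbf Z\cup Y$ from all the requests, so that $|\mathcal L|\le2q$.

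Rename the nodes of $\mathcal F$, together with its distributions $p_{\mathbf S}$, by a uniformly random permutation. By Lemma 7 and the union bound, $\mathcal L$ contains a conflict for the renamed DAG with probability at most
$$8q^2n^2(n+1)^3\,\delta(\mathcal F).$$

Suppose that there is no conflict. Lemma 6 then supplies a distribution that is perfect with respect to the renamed DAG. Because $H(Y\mid\mathbf Z)=H(\mathbf V\mid\mathbf Z)-H(\mathbf V\mid\mathbf Z\cup Y)$, its score (1) agrees with every answer that we gave. The renamed DAG belongs to $\Pi$, so our fixed run must have stopped and returned its class.

The skeleton of $\mathcal F$ is neither empty nor complete, so its automorphisms form a proper subgroup of all permutations. At most half of the renamings can therefore have any one skeleton. A conflict must then occur with probability at least $1/2$, which gives
$$1/\delta(\mathcal F)\le16\,q^2n^2(n+1)^3 .$$
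Taking the maximum over $\mathcal F$ completes the proof. ∎
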